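# Neither FISTA nor any fixed-step method is automatically optimized for all growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aujol, Dossal and Rondepierre showed that FISTA with a friction parameter $\alpha\asymp\log(1/\varepsilon)$ adapts to an unknown quadratic growth constant, although all its coefficients are fixed in advance. We determine how far this extends. Given an upper bound $M_0$ on the initial objective gap, we count the iterations needed in the worst case to bring the gap below $\varepsilon M_0$ and keep it there. We compute this number for their tuning, up to absolute constants, under an arbitrary growth condition. Compared with a restart scheme that knows the growth, the tuning loses up to a factor of order $\sqrt{\log(1/\varepsilon)}$, and no nondecreasing momentum sequence does better. Among all fixed-step methods the smallest loss is of order $\log\log(1/\varepsilon)$. A loss of order at least $\sqrt{\log\log(1/\varepsilon)}$ remains when the output is chosen freely in the affine hull of the computed points. An integral test gives the cost of not knowing $\varepsilon$.

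**Key-words:** FISTA, growth condition, fixed-step method, restart, lower bound.

## 1 Introduction

Let $F=f+h$ be convex on $\mathbb R^d$, with $\nabla f$ $L$-Lipschitz and with a nonempty set $X^*$ of minimizers. Suppose that $F$ grows quadratically with constant $\mu$. Aujol, Dossal and Rondepierre [5] proved that, for small $\mu/L$, FISTA with $\alpha\asymp\log(1/\varepsilon)$ reaches the accuracy $\varepsilon$ in $\mathcal O(\sqrt{L/\mu}\log(1/\varepsilon))$ iterations. This algorithm neither estimates $\mu$ nor tests anything along the way.

The growth exponent is usually as little known as the growth constant, and it may vary from one scale to the next. We ask whether a method with prescribed coefficients can be optimized for all these geometries at once.

Write $\varepsilon=4^{-\ell}$, and let $T_j^2$ be the condition number of the sublevel set at relative height $4^{-j}$. A restart scheme that knows the *profile* $T=(T_0,\dots,T_{\ell-1})$ needs $\mathcal O(\|T\|_1)$ iterations. Our first result is that the tuning of [5] needs
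$$\Theta\big(\sqrt\ell\,\|T\|_2\big)$$
iterations in the worst case, for every profile. It therefore matches $\|T\|_1$ exactly when the Cauchy–Schwarz inequality for $T$ is tight up to a constant, as it is under quadratic growth.

Call *loss* of a method the largest ratio between its number of iterations and $\|T\|_1$. Our main contribution is the following table of the smallest possible losses. The methods may depend on $L$, on $\varepsilon$ and on an upper bound for the initial gap.

| Methods | All profiles | Hölderian profiles, exponent $\gamma\ge2$ |
|---|---|---|
| Nondecreasing momentum | $\Theta(\sqrt\ell)$ | $\Theta(\sqrt{\ell/\log\ell})$ |
| Fixed-step | $\Theta(\log\ell)$ | $\Theta(\log\ell)$ |
| Fixed-step, output free in the affine hull | $\Omega(\sqrt{\log\ell})$, $\mathcal O(\log\ell)$ | $\Omega(\sqrt{\log\ell})$, $\mathcal O(\log\ell)$ |

Both entries of the first row are attained by FISTA. The second row is attained by an explicit restart schedule that evaluates no function value.

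Section 2 states the results and compares them with earlier work. Section 3 explains the appearance of $\|T\|_2$ on the continuous dynamic. Section 4 treats inertial schemes and Section 5 general fixed-step methods. Two technical lemmas are proved in the Appendix.

## 2 Number of iterations under a general growth condition

### 2.1 Framework and notations

The function $f$ is convex, $h$ is proper, convex and lower semicontinuous, and the dimension $d$ is arbitrary. The minimizer need not be unique. A bound $M_0\ge F(x_0)-F^*$ is given. Rescaling $F$ and $x$, we assume $L=M_0=1$. We set
$$x^+=\operatorname{prox}_h(x-\nabla f(x)),\qquad D(x)=\tfrac12d(x,X^*)^2,\qquad u_j=4^{-j},\qquad \varepsilon=u_\ell,$$
where $\ell\ge2$ is an integer. The constants $c,C>0$ and those implied by $\asymp$ are absolute.

**Definition 1.** *A profile is a vector $T\in[1,\infty)^\ell$ with $\frac12\le T_{j+1}/T_j\le2$. The class $\mathcal C(T)$ consists of the problems $(F,x_0)$ such that $F(x_0)-F^*\le1$ and, for $0\le j<\ell$,*
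$$F(x)\le F(x_0)\ \text{ and }\ F(x)-F^*\le u_j\quad\Longrightarrow\quad D(x)\le T_j^2u_j. \tag{1}$$

The condition on the ratios is no restriction. If $r(u)$ is the largest distance to $X^*$ on the sublevel set of height $u$, then $r$ is nondecreasing and, by convexity, $r(u)/u$ is nonincreasing. So the smallest numbers $T_j\ge1$ satisfying (1) form a profile.

Quadratic growth with $\kappa=\mu/L\le1$ gives $T_j=\kappa^{-1/2}$. The Hölderian condition $F-F^*\ge K\,d(\cdot,X^*)^\gamma$ on the initial sublevel set gives, for some $S>0$,
$$T_j=\max\{1,\,S\,2^{-\theta(\ell-j)}\},\qquad\theta=1-2/\gamma. \tag{2}$$
We write $\mathcal P_\ell$ for the set of all profiles, and $\mathcal H_\ell$ for the profiles (2) with $2\le\gamma<\infty$.

An *inertial scheme* is given by a prescribed momentum sequence $\beta_n\in[0,1]$:
$$x_{-1}=x_0,\qquad y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n^+.$$
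The Forward-Backward algorithm (FB) has $\beta_n=0$, and $\mathrm{FISTA}_\alpha$ has $\beta_n=n/(n+\alpha)$.

More generally, in a *fixed-step method* the query $y_n$ and the output $x_n$ are affine combinations of $x_0,y_0^+,\dots,y_{n-1}^+$ with prescribed coefficients. For $h=0$ this covers every method $y_n=x_0-\sum_{i<n}a_{n,i}\nabla f(y_i)$, whatever its memory and step sizes.

**Definition 2.** *For a method $\mathcal A$, let $N(\mathcal A,T)$ be the least $N$ such that $F(x_n)-F^*\le\varepsilon$ for all $n\ge N$ and all problems in $\mathcal C(T)$. The loss of $\mathcal A$ on a set $\mathcal T$ of profiles is*
$$\Lambda(\mathcal A,\mathcal T)=\sup_{T\in\mathcal T}\frac{N(\mathcal A,T)}{\|T\|_1}.$$

Since $\|x-x^+\|^2\le2(F(x)-F^*)$, our upper bounds also control the gradient mapping, which is the criterion of [5]. Under this correspondence the tuning of [5, Theorem 3] is $\alpha=3\log\big(5\cdot2^\ell/(e\sqrt2)\big)$, which lies in $[2\ell,3\ell]$. Our lower bounds concern function values.

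### 2.2 State-of-the-art algorithms in terms of the profile

Let $w_n=F(x_n)-F^*$, $\delta_n=\|x_n-x_{n-1}\|^2$, and let $E_n=w_n+\delta_n/2$ be the mechanical energy. We use the classical inequality [6, 7]
$$F(y^+)+\tfrac12\|y^+-x\|^2\le F(x)+\tfrac12\|y-x\|^2\qquad\text{for all }x,y. \tag{3}$$
Taking $(x,y)=(x_n,y_n)$ gives, for any inertial scheme,
$$E_{n+1}\le E_n-\tfrac12(1-\beta_n^2)\delta_n. \tag{4}$$
In particular $F(x_n)\le F(x_0)$, so (1) applies to the iterates.

For $\mathrm{FISTA}_\alpha$ with $\alpha\ge3$, put $s_n=\frac{n+\alpha-1}{\alpha-1}$. For every $x^*\in X^*$, the sequence $s_n^2w_n+\frac12\|x_{n-1}+s_n(x_n-x_{n-1})-x^*\|^2$ is nonincreasing [7, 17]. Hence
$$w_n\le\frac{(\alpha-1)^2}{(n+\alpha-1)^2}\big(w_0+D(x_0)\big). \tag{5}$$

Call *run of length $b$* a block of $b$ iterations of $\mathrm{FISTA}_3$ restarted at the current point. A concatenation of runs is an inertial scheme. By (1), (4) and (5):

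> **(R)** During a run the gap never exceeds its starting value. If this value is at most $u_j$ and the length is at least $6T_j$, the final gap is at most $u_{j+1}$.

Runs of lengths $\lceil6T_j\rceil$ thus give $N\le7\|T\|_1$. This is the classical restart argument [13, 16], and it is the reason for our benchmark. Its order is optimal among first-order methods under Hölderian growth [13]. See [11] for lower bounds with more general regular profiles.

### 2.3 FISTA pays for the Euclidean norm of the profile

**Theorem 1.** *For every profile $T$ and every $\alpha\ge\max\{3,\ell\}$,*
$$N(\mathrm{FISTA}_\alpha,T)\asymp\min\big\{\|T\|_2^2,\ \sqrt\alpha\,\|T\|_2\big\}.$$
*In particular $N(\mathrm{FISTA}_\alpha,T)\asymp\sqrt\ell\,\|T\|_2$ for $2\ell\le\alpha\le3\ell$.*

For a profile of $\mathcal H_\ell$ with $S\ge2^{\theta\ell}$, summing the geometric series gives
$$\sqrt\ell\,\|T\|_2\asymp\sqrt{1+(1-2/\gamma)\ell}\ \|T\|_1 .$$
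On these profiles, the tuning of [5] has a bounded loss exactly when $\gamma=2+\mathcal O(1/\log(1/\varepsilon))$. Other nondecreasing momentum sequences can do very little about this.

**Theorem 2.** *Consider inertial schemes $\mathcal A$ whose momentum is nondecreasing and may depend on $\ell$.*

1. *There is a profile $T\in\mathcal P_\ell$ on which all of them satisfy $N(\mathcal A,T)\ge c\sqrt\ell\,\|T\|_1$. For $2\ell\le\alpha\le3\ell$, $\Lambda(\mathrm{FISTA}_\alpha,\mathcal P_\ell)\le C\sqrt\ell$.*
2. *All of them satisfy $\Lambda(\mathcal A,\mathcal H_\ell)\ge c\sqrt{\ell/\log\ell}$. For $\alpha=164\,\ell/\log\ell$, the loss of $\mathrm{FISTA}_\alpha$ on the set of all nondecreasing profiles is at most $C\sqrt{\ell/\log\ell}$.*

### 2.4 No fixed-step method is optimized for all geometries

**Theorem 3.** *There is an explicit inertial scheme, depending only on $\ell$, whose loss on $\mathcal P_\ell$ is at most $48(1+\log(4\ell))$. Every fixed-step method satisfies*
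$$\Lambda(\mathcal A,\mathcal H_\ell)\ge\frac{\lfloor\log_2\ell\rfloor}{240}.$$

One may try to escape this bound by interleaving several schedules and returning the best point. We allow more. Let $N^\sharp(\mathcal A,T)$ be the least $n$ such that, for every problem in $\mathcal C(T)$, the affine hull of $x_0,y_0^+,\dots,y_{n-1}^+$ contains a point with gap at most $\varepsilon$. Clearly $N^\sharp\le N$.

**Theorem 4.** *Every fixed-step method satisfies*
$$\sup_{T\in\mathcal H_\ell}\frac{N^\sharp(\mathcal A,T)}{\|T\|_1}\ge c\sqrt{\log\ell}.$$

No quadratic example can prove this. On a quadratic, the hull generated by gradient descent is the whole affine Krylov space, which contains the iterate of the best restart scheme.

The last theorem concerns methods that do not know the accuracy either.

**Theorem 5.** *Let $P:\mathbb N^*\to[1,\infty)$ be nondecreasing with $P(2k)\le2P(k)$. The following are equivalent.*

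1. $\sum_{k\ge1}\frac1{kP(k)}<\infty$.
2. *There are a single inertial scheme $\mathcal A$ and a constant $C_P$ such that $N(\mathcal A,T)\le C_PP(\ell)\|T\|_1$ for all $\ell$ and all $T\in\mathcal P_\ell$.*
3. *A single fixed-step method satisfies such a bound for all $\ell$ and all constant profiles.*

Under quadratic growth, a fixed-step method that knows neither $\kappa$ nor $\varepsilon$ can thus guarantee $\mathcal O\big(\kappa^{-1/2}\ell\log\ell\,(\log\log\ell)^2\big)$ iterations. None can guarantee $\mathcal O\big(\kappa^{-1/2}\ell\log\ell\,\log\log\ell\big)$.

### 2.5 Comparisons

**Comparison with FB.** The bound $w_n\le D(x_0)/n$ of [6] and Proposition 3 below give $N(\mathrm{FB},T)\asymp\|T\|_2^2$. For every geometry, the cost of tuned FISTA is therefore of the order of the geometric mean of $\log(1/\varepsilon)$ and the cost of FB. This agrees with the observation of Adly and Attouch [2] that the time-rescaled continuous dynamic approaches the gradient flow as $\alpha\to\infty$.

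**Comparison with asymptotic rates.** Under Hölderian growth with $\gamma>2$, [4] proves $w_n=\mathcal O(n^{-2\gamma/(\gamma-2)})$ for each fixed $\alpha>5+8/(\gamma-2)$. The dependence on $\alpha$ is not explicit there, so the cost of the tuning of [5] does not appear. That cost comes from not knowing $\gamma$: for a profile of $\mathcal H_\ell$ with $S\ge2^{\theta\ell}$ and $\theta\ell\ge1$, Proposition 2 gives $N\le C\|T\|_1$ for $\alpha=240/\theta$.

**Comparison with restart schemes.** The grid search over prescribed schedules of Roulet and d'Aspremont [16] costs a factor $\log^2N$. The schedule of Theorem 3 costs $\log\log(1/\varepsilon)$, whatever the conditioning, and compares no function values. Sharing time between dyadic run lengths is an idea of Luby, Sinclair and Zuckerman [12]. Related schedules appear in [8, 1].

Methods that make decisions from the oracle's answers are nearly optimal [15]. Recent ones remove the logarithmic overheads under various assumptions on the growth [9, 11, 18]. Theorems 3 and 4 show that prescribed coefficients cannot achieve a bounded loss.

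**Comparison with known lower bounds.** The closest result is due to Arjevani and Shamir [3, Theorem 2]: if an oblivious method knowing only $L$ has complexity $\tilde{\mathcal O}(\kappa^a\log(1/\varepsilon))$, then $a\ge1$. Theorem 5 identifies the dependence on $\varepsilon$ at which $a=1/2$ becomes possible. Theorems 3 and 4 apply even when the coefficients depend on $\varepsilon$.

**Limits of the results.** We have not optimized the constants, and some are very large. The lower bounds of Theorems 3 and 4 use that $M_0$ is only an upper bound on the initial gap. We do not close the gap between $\sqrt{\log\ell}$ and $\log\ell$ for a free output.

## 3 The continuous case

This section is a guide to the discrete proof and is not used later. Let $(F,x_0)\in\mathcal C(T)$, with $F$ differentiable and $X^*=\{x^*\}$. Let $x$ solve
$$\ddot x+\frac\alpha t\dot x+\nabla F(x)=0,\qquad x(0)=x_0,\quad\dot x(0)=0,$$
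with $\alpha\ge1$, and let $E=F(x)-F^*+\frac12\|\dot x\|^2$.

**Proposition 1.** *If $u_{j+1}\le E\le u_j$ on $[a,b]$, then $b^2-a^2\le16\,b^2/\alpha+80\,\alpha T_j^2$.*

*Proof.* We have $E'=-\frac\alpha t\|\dot x\|^2$. Write $D=D(x(t))$ and $G=tD'+(\alpha-1)D$. By convexity,
$$G'=t\big(\|\dot x\|^2-\langle\nabla F(x),x-x^*\rangle\big)\le t\big(\tfrac32\|\dot x\|^2-E\big).$$
Hence $tE\le-G'-\frac{3t^2}{2\alpha}E'$. On $[a,b]$, (1) gives
$$|G|\le(2bT_j+\alpha T_j^2)u_j\le\Big(\frac{b^2}{4\alpha}+5\alpha T_j^2\Big)u_j.$$
Integrating, we get $(b^2-a^2)/8\le2b^2/\alpha+10\alpha T_j^2$. ∎

For large $\alpha$, crossing one level thus adds $\mathcal O(\alpha T_j^2)$ to the *square* of the time and multiplies it by $1+\mathcal O(1/\alpha)$. When $\alpha\asymp\ell$, the product of these factors is bounded.

## 4 Discrete non asymptotic analysis of inertial schemes

### 4.1 An upper bound for FISTA

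**Proposition 2.** *For $\alpha\ge80$, the number $N=N(\mathrm{FISTA}_\alpha,T)$ satisfies*
$$(N+\alpha)^2\le e^{82\ell/\alpha}\alpha^2+110\,\alpha\sum_{j=0}^{\ell-1}e^{82(\ell-j)/\alpha}\,T_j^2. \tag{6}$$

*Proof.* As in [4], we work with the distance to $X^*$ rather than with a fixed minimizer. Put $D_n=D(x_n)$ and $t_n=n+\alpha$.

*First step.* Inequality (3), with $y=y_n$ and $x$ the projection of $y_n$ on $X^*$, gives $w_{n+1}+D_{n+1}\le D(y_n)$. The function $\frac12\|\cdot\|^2-D$ is convex, being a supremum of affine functions. Since $x_n=(y_n+\beta_nx_{n-1})/(1+\beta_n)$, it follows that
$$D(y_n)\le(1+\beta_n)D_n-\beta_nD_{n-1}+\tfrac12\beta_n(1+\beta_n)\delta_n.$$
Let $G_n=n(D_n-D_{n-1})+(\alpha-1)D_n$. Multiplying by $t_n$, we obtain $t_nw_{n+1}\le G_n-G_{n+1}+t_n\delta_n$. Therefore
$$t_nE_{n+1}\le G_n-G_{n+1}+t_n\delta_n+\tfrac12t_{n+1}\delta_{n+1}. \tag{7}$$

*Second step.* Let $a\le b$ satisfy $E_a\le u_j$ and $E_b>u_{j+1}$. By (4), $\delta_n\le2t_n(E_n-E_{n+1})/\alpha$, so that
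$$\sum_{n=a}^bt_n\delta_n\le2t_b^2u_j/\alpha.$$
For $n\ge a$ we have $D_n\le T_j^2u_j$ and $\delta_n\le2u_j$. The distance to $X^*$ is 1-Lipschitz, hence
$$|D_n-D_{n-1}|\le\sqrt{2D_n\delta_n}+\delta_n/2\le3T_ju_j.$$
This gives
$$G_a-G_b\le(6t_bT_j+2\alpha T_j^2)u_j\le(t_b^2/\alpha+11\alpha T_j^2)u_j.$$
Moreover $\sum_{n=a}^{b-1}t_n\ge\frac25(t_b^2-t_a^2)$. Summing (7) from $a$ to $b-1$ and using $E_{n+1}>u_j/4$ yields
$$t_b^2-t_a^2\le40\,t_b^2/\alpha+110\,\alpha T_j^2. \tag{8}$$

*Third step.* Let $n_j$ be the first index with $E_n\le u_j$, so that $n_0=0$. By (8), each $n_j$ with $j\le\ell$ is finite. If $n_{j+1}>n_j$, apply (8) with $a=n_j$ and $b=n_{j+1}-1$. Since $t_{b+1}\le e^{1/\alpha}t_b$ and $(1-40/\alpha)^{-1}\le e^{80/\alpha}$, we get
$$t_{n_{j+1}}^2\le e^{82/\alpha}\big(t_{n_j}^2+110\,\alpha T_j^2\big).$$
This also holds if $n_{j+1}=n_j$. Iterating gives (6), because $w_n\le E_n\le\varepsilon$ for $n\ge n_\ell$. ∎

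### 4.2 A lower bound for all inertial schemes

Define the *clock* $\tau_n$ of an inertial scheme by
$$m_0=0,\qquad m_{n+1}=1+\beta_nm_n,\qquad\tau_n=m_1+\dots+m_n.$$
It is the distance travelled on a linear function of slope 1. For FB, $\tau_n=n$. For $\mathrm{FISTA}_\alpha$, induction gives $m_n=\frac{n+\alpha}{\alpha+1}$ for $n\ge1$, so that
$$\tau_n\le n+\frac{n^2}{2\alpha}. \tag{9}$$

**Proposition 3.** *For every profile $T$, the class $\mathcal C(T)$ contains a linear program on which every inertial scheme has $w_n>\varepsilon$ as long as $\tau_n\le\|T\|_2^2/66$.*

*Proof.* *Selection of levels.* Call $j$ dominant if $T_i\le2^{|i-j|/2}T_j$ for all $i$. Given $i$, an index $j$ maximizing $2^{-|i-j|/2}T_j$ is dominant, by the triangle inequality, and satisfies $T_i^2\le2^{-|i-j|}T_j^2$. If $j_1<\dots<j_p$ are the dominant indices, we thus have
$$\|T\|_2^2\le3\sum_rT_{j_r}^2.$$

*Construction.* For $1\le r\le p$, put
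$$\Delta_r=T_{j_r}^2/11,\qquad g_r=\frac{3u_{j_r}}{4\Delta_r},\qquad\sigma_1=0,\qquad\sigma_{r+1}=\sigma_r+\Delta_r,$$
and let $g_{p+1}=0$. The sequence $g_r$ is nonincreasing because $u_j/T_j^2$ is. Define $s\in\mathbb R^p$ and a polygonal curve $\xi$ by
$$s_r=\sqrt{g_r-g_{r+1}},\qquad\xi(\tau)_r=s_r(\sigma_{r+1}-\tau)_+.$$
Let $v_r=\xi(\sigma_r)$ and $K=\operatorname{conv}\{v_1,\dots,v_p,0\}$. The polytope $K$ contains $\xi(\tau)$ for all $\tau\ge0$. Take $f=\langle s,\cdot\rangle$, let $h$ be the indicator function of $K$, and let $x_0=v_1$.

*Geometry.* The function $\Phi(\tau)=\langle s,\xi(\tau)\rangle$ has slope $-g_r$ on $[\sigma_r,\sigma_{r+1}]$ and vanishes after $\sigma_{p+1}$. Hence
$$F(v_r)=\tfrac34\sum_{i\ge r}u_{j_i}\in\big[\tfrac34u_{j_r},\,u_{j_r}\big].$$
So $X^*=\{0\}$ and $F(x_0)\le1$. Put $\rho_j=T_j\sqrt{u_j}$. Since $j_r$ is dominant,
$$\tfrac12\|v_r\|^2=\int_{\sigma_r}^\infty\Phi\le\frac1{11}\sum_{i\ge r}\rho_{j_i}^2\le\frac2{11}\rho_{j_r}^2.$$
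The sequence $\rho_j$ is nonincreasing and $\rho_j/u_j$ is nondecreasing. Therefore
$$\|v_r\|\le\tfrac2{\sqrt{11}}\,\rho_j\quad\text{if }j_r\ge j,\qquad\quad\|v_r\|\le\tfrac2{\sqrt{11}}\,\rho_j\,\frac{4F(v_r)}{3u_j}\quad\text{if }j_r\le j.$$
Taking convex combinations, every $x\in K$ with $F(x)\le u_j$ satisfies $\|x\|\le\frac2{\sqrt{11}}\cdot\frac73\,\rho_j\le\sqrt2\,\rho_j$. This is (1).

*Iterates.* Replace $K$ for a moment by the orthant $\mathbb R_+^p$. A coordinate then decreases by $m_ns_r$ at step $n$ until it reaches zero. It stays there afterwards, since its extrapolation is nonpositive. Thus $x_n=\xi(\tau_n)$. These projections on the orthant lie in $K\subset\mathbb R^p_+$, so they are also the projections on $K$.

Consequently $w_n=\Phi(\tau_n)$. If $\tau_n\le\|T\|_2^2/66$, then $\tau_n\le\sigma_p+\Delta_p/2$, and $w_n\ge\frac38u_{j_p}>\varepsilon$. ∎

The same estimates give $\|x\|\le\rho_{\ell-1}F(x)/u_{\ell-1}$ on $K$. So for a profile (2) with $\gamma\ge2$ and $S\ge2^{\theta\ell}$, the example has Hölderian growth at all levels, including those below $\varepsilon$.

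### 4.3 Proof of Theorem 1

Let $J=\|T\|_2^2$, so that $J\ge\ell$. Proposition 3 and (9) give $N+N^2/(2\alpha)>J/66$, which is the lower bound.

If $\alpha\ge80$, use (6) and $e^{82\ell/\alpha}-1\le e^{82}\ell/\alpha$. We get $N^2+2\alpha N\le C\alpha J$, which is the upper bound. If $\alpha<80$, then $\ell<80$, and (5) gives $N\le CT_0\le C\sqrt J$. ∎

### 4.4 Proof of Theorem 2

**Upper bounds.** The first follows from Theorem 1 and $\|T\|_2\le\|T\|_1$.

For the second, we have $\alpha\ge80$ and $e^{82\ell/\alpha}=\sqrt\ell$. A nondecreasing profile satisfies $T_{\ell-k}\le\|T\|_1/k$. Splitting the sum at $k=\alpha/82$ gives
$$\sum_{k=1}^\ell\frac{e^{82k/\alpha}}{k^2}\le\frac{e\pi^2}6+\frac{164\sqrt\ell}\alpha\le C.$$
Also $\alpha\sqrt\ell\le C\ell^2\le C\|T\|_1^2$. Hence (6) gives $N^2\le C\alpha\|T\|_1^2$.

**Lower bounds.** We may assume that $\ell$ is large, since $N\ge1$ for the profile $(1,\dots,1)$. For nondecreasing momentum, induction gives $(1-\beta_n)m_i\le1$ for $i\le n$. Therefore
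$$(1-\beta_n)\tau_n\le n. \tag{10}$$
A fast clock thus forces a small friction at all later times. The next lemma, proved in Appendix A.1, shows that some friction is nevertheless needed.

**Lemma 1.** *Let $(\beta_n)$ be nondecreasing and $h=0$. Let $f:\mathbb R\to\mathbb R$ be convex, with $f'$ $\eta$-Lipschitz and $f(x)=\eta x^2/2$ for $|x|\le\sqrt{2\varepsilon/\eta}$. Assume that $f(x_{n_*})\ge1/4$ and that $f(x_n)\le\varepsilon$ for all $n\ge N$. Put $a=1-\beta_{n_*}$. If $a+\sqrt\eta\le1/4$ and $\eta N\le1$, then*
$$\ell\log4\le4\sum_{n=n_*}^{N-1}(1-\beta_n)+2\log\Big(1+\frac a{\sqrt\eta}\Big)+16.$$

*Part 1.* Let $S$ be large in terms of $\ell$ alone, and let $T_j=\max\{1,2^{-j}S\}$. Then $\|T\|_1\le3S$. Put $\eta=1/(2\varepsilon S^2)$, $x_0=S$ and
$$f(x)=\begin{cases}\eta x^2/2,&|x|\le2\varepsilon S,\\ |x|/S-\varepsilon,&|x|\ge2\varepsilon S.\end{cases}$$
If $f(x)\le u_j$ with $j<\ell$, then $|x|\le\frac54Su_j$. So the problem belongs to $\mathcal C(T)$.

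Write $N=N(\mathcal A,T)=\nu S$. We may assume $\nu\le\sqrt\ell$. Let $n_*$ be the first index with $\tau_n\ge S^2/4$. Since $\tau_{n+1}\le2\tau_n+1$, induction shows that for $n<n_*$,
$$y_n=S-\frac{\tau_{n+1}-1}S\ge\frac S2,\qquad x_{n+1}=S-\frac{\tau_{n+1}}S.$$
Hence $f(x_{n_*})\ge1/4$ and $n_*<N$. By (10), $a\le4\nu/S$. It follows that
$$\sum_{n=n_*}^{N-1}(1-\beta_n)\le aN\le4\nu^2,\qquad\frac a{\sqrt\eta}\le4\sqrt{2\ell\varepsilon}\le2.$$
For large $S$, Lemma 1 applies and gives $\ell\log4\le16\nu^2+19$. Thus $\nu\ge c\sqrt\ell$.

*Part 2.* Let $\Lambda=\Lambda(\mathcal A,\mathcal H_\ell)$, and assume $\Lambda\le\ell$. For an integer $n\ge5\Lambda\ell$, let $S=n/(5\Lambda)$ and
$$T_j=\max\{1,\,S\,2^{-(\ell-1-j)/2}\},$$
which corresponds to $\gamma=4$. Then $\|T\|_1\le5S$, so $N(\mathcal A,T)\le n$. Proposition 3 gives $\tau_n>S^2/66$. By (10),
$$1-\beta_n\le A/n\quad\text{for all }n\ge5\Lambda\ell,\qquad\text{where }A=1650\Lambda^2.$$

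Now let $S$ be a large even integer, $f(x)=x^2/(2S^2)$ and $x_0=\sqrt2\,S$. This problem has the constant profile $S$, for which $N\le\Lambda\ell S$. By (4), every step has length at most $\sqrt2$, so $f(x_{n_*})\ge1/4$ for $n_*=S/2$. Lemma 1, with $\eta=S^{-2}$ and $a\le2A/S$, gives
$$\ell\log4\le4A\big(1+\log(2\Lambda\ell)\big)+2\log(1+2A)+16.$$
Hence $\ell\le C(1+\Lambda^2)\log\ell$. ∎

## 5 Analysis of fixed-step methods

### 5.1 A universal restart schedule

Let $P:\mathbb N^*\to[1,\infty)$ be nondecreasing, let $Q(i)=P(1)+\dots+P(i)$, and let $I_{\max}\in\mathbb N^*\cup\{\infty\}$.

**Algorithm 1.**

- For all integers $p\ge0$ and $1\le i\le I_{\max}$, create one run of length $2^p$ and give it the date $2^pQ(i)$.
- Execute the runs by increasing date, breaking ties by length. Each run starts where the previous one ended.

**Proposition 4.** *If an integer $1\le I\le I_{\max}$ satisfies $Q(I)\ge4\ell P(I)$, then for every $T\in\mathcal P_\ell$ Algorithm 1 satisfies*
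$$N\le48\,P(I)\,\|T\|_1\sum_{i\le I_{\max}}\frac1{Q(i)}.$$

*Proof.* Let $b_j$ be the least power of 2 that is at least $6\max\{T_j,\|T\|_1/\ell\}$, and let $B=\sum_jb_j$. Then $B\le24\|T\|_1\le4\ell b_j$ for each $j$.

Set $d_0=0$, and let $d_{j+1}$ be the first date after $d_j$ of a run of length $b_j$. We claim that these dates exist and that
$$d_j\le P(I)(b_0+\dots+b_{j-1}).$$
Assume this for some $j<\ell$. The numbers $0,b_jQ(1),\dots,b_jQ(I)$ have gaps at most $b_jP(I)$, and the last one is at least $BP(I)>d_j$. So $d_{j+1}\le d_j+b_jP(I)$, which proves the claim.

By (R), the gap is at most $\varepsilon$ once all runs of date at most $d_\ell$ are completed, and it remains so. For a fixed $i$, these runs have total length at most $2d_\ell/Q(i)$. We conclude with $d_\ell\le24P(I)\|T\|_1$. ∎

The choice $P\equiv1$ and $I=I_{\max}=4\ell$ proves the upper bound of Theorem 3.

### 5.2 Proofs of Theorems 3 and 5

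On $f(x)=\lambda x^2/2$ with $h=0$, the $n$-th output of a fixed-step method is $p(\lambda)x_0$, where $\deg p\le n$ and $p(0)=1$. The same is true of the query $y_n$. The next lemma shows that the costs of making $p$ small at different scales add up. It is a form of the classical bound on the logarithmic integral [10], and is proved in Appendix A.2.

**Lemma 2.** *Let $p$ be a real polynomial with $\deg p\le n$ and $p(0)=1$. Let $\mathcal K\subset\{1,2,4,\dots\}$ be finite. Assume that for each $k\in\mathcal K$ there is $S_k\ge2$ such that $|p|\le2^{-k}$ on $[S_k^{-2},1]$. Then*
$$\sum_{k\in\mathcal K}kS_k\le60\,n.$$

The link with Hölderian profiles is the following.

**Lemma 3.** *Let $2\le k\le\ell$ be an integer and let $S\ge\ell/k$. There is $T\in\mathcal H_\ell$ with $\|T\|_1\le4kS$ such that $\mathcal C(T)$ contains every problem with $F(x_0)-F^*\le u_{\ell-k}$ and $D\le S^2(F-F^*)$.*

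*Proof.* Take $T_j=\max\{1,\,2S\cdot2^{-(\ell-j)/k}\}$. Then $\|T\|_1\le\ell+2kS/\log2\le4kS$. For $j\ge\ell-k$ we have $T_j\ge S$, which gives (1). For $j<\ell-k$, on the initial sublevel set,
$$D\le S^2u_{\ell-k}\le T_{\ell-k}^2u_{\ell-k}\le T_j^2u_j.\qquad∎$$

**Lower bound of Theorem 3.** Assume that $\Lambda=\Lambda(\mathcal A,\mathcal H_\ell)$ is finite. Fix any $W\ge2\ell$, let $n=\lfloor4\Lambda W\rfloor$, and let $p$ be the polynomial of the $n$-th output.

For a power of two $k\in[2,\ell]$, put $S_k=W/k$. Apply Lemma 3 to the quadratics $\lambda x^2/2$ with $\lambda\in[S_k^{-2},1]$ and initial gap $u_{\ell-k}$. It gives $p(\lambda)^2\le4^{-k}$. Lemma 2 then yields $\lfloor\log_2\ell\rfloor\,W\le240\Lambda W$. ∎

**Proof of Theorem 5.** Assume 1. We have $Q(i)\ge\frac i2P(\lceil i/2\rceil)\ge iP(i)/4$, so $\sum_i1/Q(i)<\infty$. Proposition 4 applies with $I_{\max}=\infty$ and $I=16\ell$, and $P(I)\le16P(\ell)$. This proves 2, which clearly implies 3.

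Assume 3 and fix $r$. For $k\in\{2,4,\dots,2^r\}$ put $S_k=n/(C_PkP(k))$, with $n$ so large that all $S_k\ge2$. The guarantee for $\ell=k$ and the constant profile $S_k$ shows that the $n$-th output polynomial satisfies $|p|\le2^{-k}$ on $[S_k^{-2},1]$. By Lemma 2,
$$\sum_{i=1}^r\frac1{P(2^i)}\le60\,C_P.$$
Since $r$ is arbitrary, Cauchy's condensation test gives 1. ∎

### 5.3 Proof of Theorem 4

We hide Nesterov's tridiagonal example [14] inside a small ball around the minimizer of a quadratic, in such a way that the quadratic coordinates evolve exactly as if it were absent. The method must then place many queries in this ball, at every scale. Lemma 2 limits the number of scales that one query can serve.

Let $\Lambda$ be the maximum of 1 and the supremum in the theorem. We may assume that $\ell$ is large and that $\Lambda\le\log\ell$. Put $W=\ell^2$ and $n=\lfloor4\Lambda W\rfloor\le\ell^3$. Let $p_0,\dots,p_{n-1}$ be the polynomials of the queries. Let $\mathcal K$ be the set of powers of two in $[\sqrt\ell,\ell]$, and put $S_k=W/k$.

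**Lemma 4.** *For each $k\in\mathcal K$, at least $W/20$ indices $i<n$ satisfy $|p_i|\le2^{-k/4}$ on $[2S_k^{-2},\frac12]$.*

*Proof.* Put $\mu=S_k^{-2}\in[\ell^{-3},\ell^{-2}]$, $r=2^{-k/4}$ and $\sigma=2^{-k/2}$.

*Construction.* Let $\lambda_i$ maximize $|p_i|$ on $[2\mu,\frac12]$. Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})$ and $\mathbf 1=(1,\dots,1)$. Then
$$\max_{[2\mu,1/2]}|p_i|\le\|p_i(A)\mathbf 1\|. \tag{11}$$

Cut $(r^2/2,r^2)$ into $n+1$ open intervals of equal length. One of them contains none of the $n$ numbers $\|p_i(A)\mathbf 1\|^2$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 when $\|\xi\|^2$ is to the left of this interval and 0 when it is to the right, with
$$\|\nabla\chi\|\le Cn/r,\qquad\|\nabla^2\chi\|\le Cn^2/r^2.$$
At every point $p_i(A)\mathbf 1$ we have $\nabla\chi=0$ and $\chi\in\{0,1\}$.

Let $\varphi$ be the even function with $\varphi(0)=0$, $\varphi'(t)=t$ on $[0,1]$, and $\varphi'(t)=(1-\mu(t-1))_+$ for $t\ge1$. For $z\in\mathbb R^{n+1}$, with the conventions $z_0=1$ and $z_{n+2}=0$, set
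$$H(z)=\frac18\sum_{i=0}^{n+1}\varphi(z_i-z_{i+1}).$$
Then $0\le H\le Cn/\mu$ and $\|\nabla H\|\le Cn$. Almost everywhere, $-\frac\mu2\,\mathrm{Id}\preceq\nabla^2H\preceq\frac12\,\mathrm{Id}$. Take $h=0$, $x_0=(\mathbf 1,0)$ and
$$f(\xi,z)=\tfrac12\langle A\xi,\xi\rangle+\mu\|z\|^2+\sigma^2\chi(\xi)H(z/\sigma).$$

*Geometry.* The gradient of $f$ is Lipschitz. Almost everywhere, its Hessian is the sum of two matrices:

- the block diagonal matrix $\operatorname{diag}(A,\ 2\mu\,\mathrm{Id}+\chi\nabla^2H)$, whose spectrum lies in $[\frac32\mu,\frac12+2\mu]$;
- a symmetric matrix whose nonzero blocks are $\sigma^2H\nabla^2\chi$, $\sigma\nabla\chi\nabla H^\top$ and its transpose.

The second matrix has norm at most $C\ell^{12}2^{-k/4}$. Since $k\ge\sqrt\ell$, this is at most $\mu/2$ for large $\ell$. Hence $f$ is $\mu$-strongly convex and $\nabla f$ is 1-Lipschitz.

Let $a>0$ solve $\cosh a=1+8\mu$, so that $a\le4/S_k$. The gradient of $f$ vanishes at $(0,\sigma z^*)$, where
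$$z_i^*=\frac{\sinh((n+2-i)a)}{\sinh((n+2)a)}\ge e^{-ia}(1-e^{-2a})\ge\mu e^{-ia},\qquad1\le i\le n+1.$$
Indeed $\chi=1$ near 0, and the differences $z^*_i-z^*_{i+1}$ lie in $[0,1]$, where $\varphi$ is quadratic. Also $f\ge0$ and $\chi(\mathbf 1)=0$, so the initial gap is at most $n$.

Fixed-step methods commute with the rescaling $(f,x_0)\mapsto(t^2f(\cdot/t),tx_0)$. Choose $t$ so that the initial gap is $u_{\ell-k}$, apply Lemma 3, and scale back. We find a point $x$ in the affine hull of $x_0,y_0^+,\dots,y_{n-1}^+$ with
$$f(x)-f^*\le4^{-k}n. \tag{12}$$

*Queries.* By induction, the $\xi$-component of $y_i$ is exactly $p_i(A)\mathbf 1$, because $\nabla_\xi f=A\xi$ at all earlier queries. Let $s\le n$ be the number of queries at which $\chi=1$.

At a query with $\chi=0$ we have $\nabla_zf=2\mu z$, so no new coordinate of $z$ appears. At a query with $\chi=1$, if $z$ is supported on the first $q$ coordinates, then $\nabla_zf$ is supported on the first $q+1$. Thus $z_{s+1}=0$ on the whole affine hull. By strong convexity,
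$$f(x)-f^*\ge\tfrac\mu2\,\sigma^2(z^*_{s+1})^2\ge\tfrac12\,\mu^3\,2^{-k}e^{-8(s+1)/S_k}.$$
Comparing with (12) gives, for large $\ell$,
$$\frac{8(s+1)}{S_k}\ge k\log2-\log\frac{2n}{\mu^3}\ge\frac k2.$$
Hence $s\ge W/20$. Each of these $s$ queries has $\|p_i(A)\mathbf 1\|\le r$, and (11) concludes. ∎

We now count the pairs $(i,k)$ for which $|p_i|\le2^{-k/4}$ on $[2S_k^{-2},\frac12]$. By Lemma 4 there are at least $|\mathcal K|\,W/20$ of them.

For a fixed $i$, apply Lemma 2 to $\lambda\mapsto p_i(\lambda/2)$, with $(k/4,S_k/2)$ in place of $(k,S_k)$. Each such $k$ contributes $W/8$ to the sum, so $i$ occurs in at most $480\,n/W$ pairs. Therefore
$$\tfrac12\log_2\ell-1\le|\mathcal K|\le9600\,\frac{n^2}{W^2}\le C\Lambda^2.\qquad∎$$

## A Technical results

### A.1 Proof of Lemma 1

Since $\varepsilon<1/4$, we have $N>n_*$. Put $v_n=x_n-x_{n-1}$ and $g_n=f'(y_n)$, so that $v_{n+1}=\beta_nv_n-g_n$.

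*The energy decreases slowly.* Convexity and smoothness give
$$f(x_{n+1})\ge f(y_n)-g_n^2,\qquad f(x_n)\le f(y_n)-\beta_ng_nv_n+\tfrac\eta2v_n^2.$$
They also give
$$\tfrac12g_n^2\le f'(x_n)^2+\eta^2v_n^2\le2\eta E_n.$$
Expanding $v_{n+1}^2$, we obtain
$$E_{n+1}\ge w_n+\tfrac12(\beta_n^2-\eta)v_n^2-\tfrac12g_n^2\ge(\beta_n^2-3\eta)E_n.$$
For $n\ge n_*$ we have $2(1-\beta_n)+3\eta\le\frac12$, so $\beta_n^2-3\eta\ge e^{-4(1-\beta_n)-6\eta}$. Hence
$$E_N\ge\tfrac14\exp\Big(-4\sum_{n=n_*}^{N-1}(1-\beta_n)-6\Big). \tag{13}$$

*The final energy is small.* We claim that
$$E_N\le2048\,(1+a/\sqrt\eta)^2\,\varepsilon. \tag{14}$$
We may assume $E_N>2\varepsilon$, and then $|v_N|\ge\sqrt{E_N}$. For $n\ge N$,
$$|v_{n+1}-v_n|\le a|v_n|+|g_n|\le2(a+\sqrt\eta)\sqrt{E_N}.$$
Let $k=\big\lfloor\frac1{4(a+\sqrt\eta)}\big\rfloor\ge\frac1{8(a+\sqrt\eta)}$. The velocities $v_{N+1},\dots,v_{N+k}$ have the same sign and modulus at least $\sqrt{E_N}/2$. Both $x_N$ and $x_{N+k}$ lie in $\{f\le\varepsilon\}$, so
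$$k\sqrt{E_N}/2\le2\sqrt{2\varepsilon/\eta}.$$
This is (14). Comparing (13) and (14) proves the lemma, since $6+\log8192<16$. ∎

### A.2 Proof of Lemma 2

The function $q(\omega)=p(\sin^2(\omega/2))$ is an even trigonometric polynomial of degree at most $n$. Write $q(\omega)=e^{-in\omega}B(e^{i\omega})$, where $B$ is an algebraic polynomial. Let $M=\max|q|\ge1$ be attained at $\omega_0\in[0,\pi]$, and let $\zeta=e^{i\omega_0}$. Since $q'(\omega_0)=0$, we have $\zeta B'(\zeta)/B(\zeta)=n$.

The function $\log|B|$ is subharmonic. For $0<t<1$, the Poisson inequality at $t\zeta$ reads
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{1+t}{|e^{i\omega}-t\zeta|^2}\log\frac M{|q(\omega)|}\,d\omega\le\frac{\log|B(\zeta)|-\log|B(t\zeta)|}{1-t}.$$
The right side tends to $n$ as $t\to1$, and the integrand is nonnegative. Fatou's lemma and the bound $|e^{i\omega}-\zeta|\le\omega$ on $[\omega_0,\pi]$ give
$$\int_{\omega_0}^\pi\log\frac M{|q(\omega)|}\,\frac{d\omega}{\omega^2}\le\pi n.$$

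On $[\pi/S_k,\pi]$ we have $\sin(\omega/2)\ge1/S_k$, hence $|q|\le2^{-k}$. In particular $\omega_0<\pi/S_k$. The largest element of a finite set of distinct powers of two is at least half of their sum. So on $[0,\pi]$,
$$\log\frac M{|q(\omega)|}\ge\frac{\log2}2\sum_{k\in\mathcal K}k\,\mathbf 1_{\{\omega\ge\pi/S_k\}}.$$
Integrating yields $\sum_kk(S_k-1)\le2\pi^2n/\log2\le30\,n$. We conclude with $S_k-1\ge S_k/2$. ∎
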